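# A Short Convergence Proof for $K$-Level Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-Level Policy Gradient (KPG) method, agents recompute one gradient step $K$ times, each time against the latest prediction of their peers. The main theorem of Reddi, Tiboni, Peters and D'Eramo states that a finite depth $K$ suffices for local convergence to an equilibrium. We prove this by a single induction that compares the KPG iterates with an explicit linear sequence. The proof needs no Cauchy estimate, infinite-depth algorithm, global Lipschitz constant or gradient bound. It controls the Taylor remainder and gives a linear rate and an explicit sufficient depth. The printed theorem needs three qualifications, and we show by counterexample that none can be dropped.

## 1 Introduction

When several agents learn at once, each gradient step answers policies that are about to change. Reddi et al. [1] address this in multi-agent reinforcement learning with KPG, which anticipates those changes to a chosen depth. Their main theorem [1, Theorem 4.4] concerns $N$-player general-sum games. It bounds the distance of the finite-depth iterates from a stationary point and concludes that KPG converges to that point.

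Their analysis has three stages. The first unrolls Lipschitz estimates to show that the reasoning levels form a Cauchy sequence. The second linearizes the implicit algorithm defined by the limit, called the Generalized Semi-Proximal Point Method (GSPPM). The third linearizes again at finite depth and expands a squared norm. Both linearizations discard the remainder, and the resulting recursion between levels is not turned into a contraction between updates.

In this paper, we replace the three stages by one. Before norms are taken, the linearized recursion has a closed-form solution. The true iterates stay close to it at all depths, because each level shrinks the inherited error enough to make room for the next Taylor remainder. The complete proof is Appendix A.1. The infinite-depth result then follows from the finite-depth one.

Read literally, the theorem in [1] is false, so we state exactly how ours differs.

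1. The depth is not quantified in [1]. We prove convergence at every depth above an explicit threshold. No fixed depth works for all games that satisfy the hypotheses.
2. The symbols $\lambda_{\max}$ and $\lambda_{\min}$ are defined in [1] as eigenvalues, but its proofs use them as singular values. We use singular values. With eigenvalues, convergence can fail at every depth.
3. The distance inequality holds with the printed coefficients unless one of its two matrices is zero. In that case it needs a remainder term.

## 2 Related works

**Recursive reasoning in games.** Apart from [1], the closest work is that of Liu and Pavel [2], who introduced the recursion for two players. For zero-sum games they analyze its limit locally and give a bound at even depths that tends to the bound for the limit. Schäfer and Anandkumar [3] interpret partial sums of a Neumann series as levels of reasoning. Cevher et al. [4], following an idea of Nemirovski, simplify convex-concave min-max analysis by approximating an implicit step with a contraction and propagating the error. Our argument does not need the nonlinear implicit step to be constructed.

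**Local analysis of iterative methods.** Our ingredients are classical. The matrix $M_k$ below is the iteration matrix of a two-stage linear solver, for which convergence with sufficiently many inner steps is known from Nichols [5] and Frommer and Szyld [6]. Positive definite systems, which underlie Corollary 4.3(ii), are treated by Castel et al. [7]. Absorbing a Taylor remainder into a strict contraction is the idea behind Ostrowski's theorem [8]. Letcher et al. [9] use this approach for LookAhead, and Azizian et al. [10] use it for multi-step extragradient. Our contribution is to reduce the KPG theorem to these ideas, uniformly in the depth, and to supply the counterexamples. The proofs invoke none of the cited results.

## 3 Preliminaries

There are $N\ge2$ agents. Agent $i$ has parameters $\theta_i\in\mathbb R^{d_i}$, a learning rate $\eta_i>0$, and a differentiable objective $J_i(\theta_i,\theta_{-i})$, such as its return in a Markov game. We write $\nabla_i$ for the gradient in $\theta_i$, and set $\eta=\max_i\eta_i$ and $\nabla_{\max}=\sup_{i,\theta}\|\nabla_iJ_i(\theta)\|$. Vector norms are Euclidean, matrix norms are spectral, and $\sigma_{\min}$ is the least singular value.

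Let $\theta^*$ satisfy $\nabla_iJ_i(\theta^*)=0$ for all $i$. Such a point is called a local Nash equilibrium in [1]. As there, the objectives are twice differentiable at $\theta^*$. **We translate coordinates so that $\theta^*=0$.**

Define the joint response map $T$ by
$$T(x,y)_i=x_i+\eta_i\nabla_iJ_i(x_i,y_{-i}).$$
It vanishes at the origin and is differentiable there, so
$$T(x,y)=Px+Qy+o(\|x\|+\|y\|).\tag{1}$$
Here $P$ is block diagonal with blocks $I+\eta_i\nabla^2_{ii}J_i(0)$. The matrix $Q$ has off-diagonal blocks $\eta_i\nabla^2_{ij}J_i(0)$ and zero diagonal blocks. In the notation of [1], $P=I+\boldsymbol{\eta A}$ and $Q=\boldsymbol{\eta BD}$. We put
$$p=\|P\|,\qquad q=\|Q\|,\qquad \kappa=\frac{p}{\sigma_{\min}(I-Q)}.$$

## 4 $K$-level policy gradients

From the current parameters $\theta$, KPG computes the reasoning levels
$$\theta^{(0)}=\theta,\qquad \theta^{(k)}=T(\theta,\theta^{(k-1)}).\tag{2}$$
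The update of depth $K$ is $\theta_{t+1}=\theta_t^{(K)}$. We write $r=\|\theta\|$ and $r_k=\|\theta^{(k)}\|$ for the distances to the equilibrium.

### 4.1 Theoretical analysis

We use one assumption, which concerns only the Hessians at $\theta^*$.

**Assumption 4.1.** $q<1$.

This condition appears in the convergence clause of [1, Theorem 4.4]. It also follows from the standing hypothesis of that paper:

> **(H)** Each $\nabla_iJ_i$ is $L$-Lipschitz in $\theta_{-i}$, and $\eta L(N-1)<1$.

Indeed, the Lipschitz property gives
$$\|T(x,y)-T(x,y')\|^2\le\eta^2L^2\sum_i\|y_{-i}-y'_{-i}\|^2=\eta^2L^2(N-1)\|y-y'\|^2,\tag{3}$$
so $q\le\eta L\sqrt{N-1}<1$ under (H).

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $\varepsilon>0$. There is a ball $\mathcal U$ centered at $\theta^*$ such that the following hold for all $\theta\in\mathcal U$ and all $k\ge1$.*

*(a) The iterates satisfy*
$$r_k\le\rho_k\,r,\qquad \rho_k:=\kappa+(1+\kappa)q^k+\varepsilon.\tag{4}$$

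*(b) If $pq>0$, then*
$$r_k^2\le(p^2+2pq)\,r^2+2pq\,r\,\nabla_{\max}+q^2r_{k-1}^2.\tag{5}$$
*If $pq=0$, the same holds with $\varepsilon r^2$ added on the right.*

*Moreover, suppose $\kappa<1$, and let $K\ge 1$ be any depth with*
$$q^K<\frac{1-\kappa}{1+\kappa}.\tag{6}$$
*Choose $\varepsilon$ so that $\rho_K<1$. Then KPG started in $\mathcal U$ converges to $\theta^*$ monotonically and linearly:*
$$\|\theta_{t+1}-\theta^*\|\le\rho_K\|\theta_t-\theta^*\|\qquad\text{for all }t\ge0.$$

Inequality (5) and the final clause are the two conclusions of [1, Theorem 4.4]. The condition $\kappa<1$ is the ratio condition which that theorem inherits from [1, Theorem 4.3].

In two cases the depth threshold can be removed. The second is the cooperative setting in which KPG is applied in [1].

**Corollary 4.3.** *Under Assumption 4.1, KPG converges locally to $\theta^*$ at every depth $K\ge1$ if either*

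*(i) $p+q<1$, or*

*(ii) $\kappa<1$, the agents share one objective and one learning rate, and $P\succeq0$.*

Since $\mathcal U$ does not depend on $k$, we can also pass to infinite depth.

**Corollary 4.4.** *Under (H),*
$$\|\theta^{(k)}-\theta^{(k-1)}\|\le\eta\sqrt N\,\big(\eta L\sqrt{N-1}\big)^{k-1}\nabla_{\max},$$
*and $\theta^{(k)}$ tends to the GSPPM step, the unique solution of $\theta^{(\infty)}=T(\theta,\theta^{(\infty)})$. On $\mathcal U$ we have $\|\theta^{(\infty)}\|\le(\kappa+\varepsilon)r$. In particular, GSPPM converges locally when $\kappa<1$.*

This recovers [1, Theorem 4.2] with smaller constants, together with the convergence claim of [1, Theorem 4.3].

### 4.2 Illustrative example

One family of games accounts for all three qualifications in the introduction. Take two agents with parameters in $\mathbb R^2$ and $\eta_1=\eta_2=1$. Given $2\times2$ matrices $W=W^\top\prec I$ and $Z$ with $\|Z\|<1$, let
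$$J_i(\theta_i,\theta_{-i})=-\sqrt{1+\theta_i^\top(I-W)\theta_i}+\frac{\theta_i^\top Z\theta_{-i}}{\sqrt{1+\|\theta_{-i}\|^2}}.\tag{7}$$
This is a one-step Markov game in which each agent plays its parameter as its action.

**Proposition 4.5.** *Every game (7) is smooth, satisfies (H) and $\nabla_{\max}<\infty$, and has a strict Nash equilibrium at $0$. The family contains:*

*(i) for each $K\ge1$, a game with $\kappa<1$ in which depth-$K$ KPG does not converge locally to $0$;*

*(ii) a game with $\lambda_{\max}(P)^2/\lambda_{\min}(I-Q)^2<1$ and $\lambda_{\max}(Q)=0$, read as eigenvalues, in which KPG does not converge locally to $0$ at any depth;*

*(iii) games with $\kappa<1$ and $p=0$, and games with $\kappa<1$ and $q=0$, in which (5) fails arbitrarily close to $0$.*

Part (ii) also shows that $q<1$ alone does not give convergence, however large the depth.

## 5 Conclusion and discussion

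Near an equilibrium, the KPG update is approximated by the linear map $M+Q^K(I-M)$, where $M=(I-Q)^{-1}P$, uniformly in $K$. This gives each hypothesis a separate role. The condition $\kappa<1$ makes perfect anticipation contract, and $q<1$ makes the cost of stopping at depth $K$ decay geometrically.

**Limitations.** As in [1], the analysis is local and assumes exact gradients, so it does not cover the sampled deep variants of KPG. The threshold (6) is sufficient but need not be the least convergent depth for a given game. Monotonicity refers to successive updates $t$. Within one update, we claim only that the bound $\rho_k$ is nonincreasing in $k$.

## References

[1] A. Reddi, G. Tiboni, J. Peters, and C. D'Eramo. $K$-level policy gradients for multi-agent reinforcement learning. arXiv:2509.12117, 2025.

[2] Z. Liu and L. Pavel. Recursive reasoning in minimax games: A level $k$ gradient play method. *NeurIPS*, 2022.

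[3] F. Schäfer and A. Anandkumar. Competitive gradient descent. *NeurIPS*, 2019.

[4] V. Cevher, G. Piliouras, R. Sim, and S. Skoulakis. Min-max optimization made simple: Approximating the proximal point method via contraction maps. arXiv:2301.03931, 2023.

[5] N. K. Nichols. On the convergence of two-stage iterative processes for solving linear equations. *SIAM Journal on Numerical Analysis*, 10, 1973.

[6] A. Frommer and D. B. Szyld. $H$-splittings and two-stage iterative methods. *Numerische Mathematik*, 63, 1992.

[7] M. J. Castel, V. Migallón, and J. Penadés. On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning. *Electronic Transactions on Numerical Analysis*, 12:88–112, 2001.

[8] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*, Section 10.1. Academic Press, 1970.

[9] A. Letcher, J. Foerster, D. Balduzzi, T. Rocktäschel, and S. Whiteson. Stable opponent shaping in differentiable games. *ICLR*, 2019.

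[10] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. *AISTATS*, 2020.

## A Proofs

### A.1 Proof of Theorem 4.2

Let $M=(I-Q)^{-1}P$ and $M_k=M+Q^k(I-M)$. Since $M=P+QM$ and $\|M\|\le\kappa$,
$$M_0=I,\qquad M_k=P+QM_{k-1},\qquad \|M_k\|\le\kappa+(1+\kappa)q^k.$$
Put $C=1+2\kappa+\varepsilon$. By (1), there is a ball $\mathcal U$ centered at $0$ such that
$$\|T(\theta,y)-P\theta-Qy\|\le(1-q)\varepsilon r\qquad\text{whenever }\theta\in\mathcal U\text{ and }\|y\|\le Cr.$$
We claim that
$$\|\theta^{(k)}-M_k\theta\|\le\varepsilon r\qquad\text{for all }\theta\in\mathcal U,\ k\ge0.\tag{8}$$
For $k=0$ the left side is zero. If (8) holds for $k-1$, then $r_{k-1}\le Cr$, and so
$$\|\theta^{(k)}-M_k\theta\|\le(1-q)\varepsilon r+\|Q(\theta^{(k-1)}-M_{k-1}\theta)\|\le(1-q)\varepsilon r+q\varepsilon r=\varepsilon r.$$
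This proves (8), and (a) follows by the triangle inequality.

Condition (6) says that $\kappa+(1+\kappa)q^K<1$, so $\rho_K<1$ for small $\varepsilon$. By (a), the update then maps $\mathcal U$ into itself and multiplies the distance to $0$ by at most $\rho_K$. This proves convergence.

For (b), suppose first that $pq>0$. Then $\nabla_{\max}>0$, because $Q\ne0$. Shrink $\mathcal U$ to radius at most $2pq\nabla_{\max}/C^2$. By (a),
$$r_k^2\le C^2r^2\le2pq\,r\,\nabla_{\max},$$
which implies (5).

If $pq=0$, then (1) and (a) give $\theta^{(k)}=P\theta+Q\theta^{(k-1)}+o(r)$, uniformly in $k$. One linear term is zero and the other is $O(r)$. Hence $r_k^2\le p^2r^2+q^2r_{k-1}^2+o(r^2)$, and we shrink $\mathcal U$ until the last term is at most $\varepsilon r^2$. ∎

### A.2 Proof of Corollary 4.3

By (8) with $\varepsilon$ small, it suffices to show that $M_K$ is a strict contraction in some norm.

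(i) From $\|M_0\|=1$ and $\|M_k\|\le p+q\|M_{k-1}\|$, we get $\|M_K\|\le p+q<1$.

(ii) Here $P$ and $Q$ are symmetric. Put $G=I-Q-P$ and $S=(I-Q^K)(I-Q)^{-1}\succ0$, so that $M_K=I-SG$. The conditions $\kappa<1$ and $P\succeq0$ give $0\prec G\preceq I-Q$. Since $S$ commutes with $Q$,
$$0\prec S^{1/2}GS^{1/2}\preceq I-Q^K\prec2I.$$
Therefore $\|S^{-1/2}M_KS^{1/2}\|=\|I-S^{1/2}GS^{1/2}\|<1$. Thus $M_K$ contracts the norm $x\mapsto\|S^{-1/2}x\|$. ∎

### A.3 Proof of Corollary 4.4

By (3), $T(\theta,\cdot)$ is a contraction with constant $\eta L\sqrt{N-1}$. Its iterates (2) therefore converge to its unique fixed point. The bound on the increments follows from $\|\theta^{(1)}-\theta\|\le\eta\sqrt N\,\nabla_{\max}$. For the remaining claims, let $k\to\infty$ in (4), and take $\varepsilon<1-\kappa$ when $\kappa<1$. ∎

## B Details of the illustrative example

We prove Proposition 4.5.

**Properties of the game.** The map $g(y)=y/\sqrt{1+\|y\|^2}$ is bounded by $1$. It is $1$-Lipschitz, since its Jacobian is symmetric with eigenvalues in $(0,1]$. With $\tau(x)=(1+x^\top(I-W)x)^{-1/2}\in(0,1]$,
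$$\nabla_iJ_i(x,y)=-\tau(x)(I-W)x+Zg(y).$$
This gradient is bounded, and (H) holds with $L=\|Z\|$. The origin is a strict Nash equilibrium because $0$ is the unique maximizer of $J_i(\cdot,0)$.

We have $P=\operatorname{diag}(W,W)$ and $Q=\left(\begin{smallmatrix}0&Z\\Z&0\end{smallmatrix}\right)$, and $Q$ is orthogonally similar to $\operatorname{diag}(Z,-Z)$. If both agents start at the same point $u$, they remain equal, and (2) becomes
$$u^{(k)}=(1-\tau(u))u+\tau(u)Wu+Zg(u^{(k-1)}).\tag{9}$$
By (8), $u^{(K)}=m_Ku+o(\|u\|)$, where
$$m_K=(I-Z)^{-1}\big(W+Z^K(I-Z-W)\big).\tag{10}$$

**(i) No fixed depth suffices.** Fix $K$ and identify $\mathbb R^2$ with $\mathbb C$. Let $Z$ be multiplication by $z$ and let $W=aI$, where
$$z=\tfrac14e^{\mathrm i\pi/(2K)},\qquad \beta=4^{-K}\operatorname{Im}z\in(0,\tfrac1{16}],\qquad a=|1-z|-\beta/2.$$
Then $a\ge\frac34-\frac1{32}>\frac12$. Also $a<1$: for $K=1$ we have $a=\frac{\sqrt{17}}4-\frac1{32}$, and for $K\ge2$ we have $|1-z|^2\le\frac{17}{16}-\frac{\sqrt2}4<1$. Since $\operatorname{Re}z\ge0$, we get $\sigma_{\min}(I-Q)=|1-z|>a=p$, so $\kappa<1$.

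Because $z^K=\mathrm i\,4^{-K}$, equation (10) gives
$$\operatorname{Re}\big((1-z)m_K\big)=a+\beta>|1-z|.$$
Thus $|m_K|>1$, and $|u^{(K)}|>|u|$ for all small $u\ne0$.

Next, (9) gives $|u^{(k)}-u|\le\frac12|u|+\frac14|u^{(k-1)}|$. For $u\neq0$, induction on $k$ yields $|u^{(k)}-u|<|u|$, so $u^{(K)}\ne0$. An orbit that starts at $u\ne0$ therefore never reaches $0$. If it converged to $0$, its modulus would eventually be positive and increasing, which is impossible.

**(ii) Eigenvalues do not suffice.** Take
$$W=\begin{pmatrix}0&0.9\\0.9&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&0.5\\0&0\end{pmatrix}.$$
The eigenvalues of $P$ are $\pm0.9$, and $Q^2=0$, so both eigenvalue conditions hold. By (10),
$$m_1=\begin{pmatrix}0&1.4\\0.9&0\end{pmatrix},\qquad m_K=\begin{pmatrix}0.45&0.9\\0.9&0\end{pmatrix}\quad(K\ge2).$$
Let $\ell$ be the row vector $(4,5)$ if $K=1$, and $(4,3)$ otherwise. Then $\ell m_K\ge1.1\,\ell$ entrywise. Hence $\ell u^{(K)}>\ell u>0$ for all small $u$ in the open positive quadrant.

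By (9), that quadrant is invariant. Along an orbit in it that converged to $0$, the quantity $\ell u$ would eventually be positive and increasing, which is again impossible.

**(iii) The degenerate case needs a remainder.** Take $W=aI$ and $Z=bI$ with $a,b\in[0,1)$ and $ab=0$. Then $p=a$, $q=b$ and $\kappa=a<1$. At $k=1$, inequality (5) reads $r_1\le(a+b)r$. For every $u\ne0$ we have $\tau(u)<1$, and (9) gives
$$r_1=\big(1-\tau(u)(1-a-b)\big)r>(a+b)r.\qquad∎$$
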